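# Optimal Lengths of Control Elements for Damping Longitudinal Motions of an Elastic Rod

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform elastic rod is brought to rest by two end loads and by a normal force that is constant on each of $N$ adjacent control elements. The cost is the least time integral of the mechanical energy per unit of initial energy. We ask how the lengths of the elements should be chosen. The rod has length 2 and unit wave speed, and the horizon $T$ is at least twice the largest element length. The energy integral is identified with the power dissipated in a resistor network formed by the characteristics. For any lengths, the cost averaged over all frequencies is at least $2/(N+1)$. This is the exact infimum when $N$ is odd and $T\ge 8/(N+1)$. For identical elements and a horizon equal to an integer number $M\ge2$ of element lengths, the average is found in closed form. It tends to $1/(3(M-1))$ as $N\to\infty$, so for fixed $M\ge4$ identical elements lose a factor of order $N$. For a fixed periodic pattern of lengths and a horizon of at least six periods, the order of the average is determined by the dimension of the rational span of the lengths. There are three regimes, as in Pólya's theorem on random walks. On these horizons, the pattern $1:\sqrt[3]{2}:\sqrt[3]{4}$ is optimal among all placements, up to an absolute factor, against the worst pulse of every width simultaneously.

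## 1 Introduction

A row of piezoelectric actuators attached to a rod provides a control that is distributed in space but has finitely many inputs. Kostin and Gavrikov [1, 2] studied such a rod with $N$ identical elements of length $\lambda$ and two end loads. They showed that the critical control time is $2\lambda$, gave an exact algorithm for minimizing the mean mechanical energy, and examined numerically how the minimum depends on $N$ and on the horizon. Equal lengths make their time-space mesh finite. It is natural to ask whether they are also a good choice for this cost, and what the best choice is.

The energy integral averaged over initial states is a standard criterion for locating dampers [3], and related criteria are used for actuators [4]. For strings and rods it has been applied to a small number of passive dampers [5, 6]. The influence of arithmetic on the control of strings is also well known [7]. Recently, Ammari and Sini [8] described the reachable states and control norms for fixed point sources on a line, where irrational ratios of distances produce small divisors. We have not found in this literature an optimal value over all placements of $N$ elements, or the dependence of the energy cost on arithmetic as $N$ grows.

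In this paper, the mesh is replaced by the network of all characteristics, on which the optimal motion is an electric current. Commensurable lengths make different paths meet often, so the current cannot spread and the cost is high. Each rationally independent length adds a dimension to the network. This description yields a closed formula for identical elements, the least frequency-averaged cost for odd $N$, and the order of this cost for every fixed periodic pattern. The last two results require horizons above explicit multiples of the mean element length.

Thomson's principle, the Nash-Williams inequality and the method of random paths are classical tools [9, Ch. 2], familiar from proofs of Pólya's theorem [10]. The trace argument in Section 4.1 is the usual count of von Neumann dimension. The design attaining that bound in the limit is related to Swinbanks's use of a pair of sources to cancel sound in a duct [11].

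## 2 Statement of the Design Problem

### 2.1 Rod Motions and Control Forces

We use the dimensionless variables of [1], in which the rod occupies $(-1,1)$ and has unit density and stiffness. A *placement* of $N\ge2$ elements is a partition $-1=x_0<\dots<x_N=1$. Put
$$
\ell_j=x_j-x_{j-1},\qquad h=\max_j\ell_j,\qquad \lambda=2/N,
$$
and let $\Omega=(0,T)\times(-1,1)$ and $\Omega_j=(0,T)\times(x_{j-1},x_j)$. The displacement $v$ satisfies
$$
v_{tt}=(v_x+f)_x\ \text{ in }\Omega,\qquad (v_x+f)(t,\pm1)=f_\pm(t), \tag{1}
$$
where $f=f_j(t)$ on $\Omega_j$. All inputs belong to $L^2(0,T)$.

By d'Alembert's formula, a finite-energy solution is continuous on $\overline\Omega$ and is a sum of two traveling waves of class $H^1$ on each $\Omega_j$. We call any function with these two properties a *motion*. Every motion solves (1) for suitable inputs. Indeed, $v_x$ has one-sided $L^2$ traces at each $x_j$, and the inputs can be chosen to make $v_x+f$ continuous and to match its end values.

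### 2.2 Energy Criteria

Let $v_0$ and $p_0$ be the initial displacement and velocity. Up to a rigid shift, they are described by
$$
g(x,\sigma)=\tfrac12\big(p_0(x)-\sigma v_0'(x)\big),\qquad (x,\sigma)\in P:=(-1,1)\times\{+1,-1\}.
$$
Here $\sigma$ is the direction of propagation. The set $P$ has measure 4, and the initial energy is $\|g\|^2=\int_Pg^2$. Define
$$
J(g)=\inf\int_\Omega e\,d\Omega,\qquad e=\tfrac12(v_t^2+v_x^2),
$$
over the motions with this initial state and with $v_t=v_x=0$ at $t=T$. If there is no such motion, $J(g)=\infty$. This is the quantity $T\cdot E$ of [1] for a terminal state of rest whose rigid position is left free. It does not increase with $T$.

A *pulse of width* $w\in(0,1]$ is a state supported in a set $[z,z+w]\times\{\sigma\}$ with $[z,z+w]\subset[-1,1]$. The first criterion is the cost of the worst pulse:
$$
\Theta_w=\sup_{\text{pulses of width }w}\frac{J(g)}{\|g\|^2},\qquad \Theta_0=\lim_{w\to0}\Theta_w .
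$$
Motions can be superposed, so $\sqrt J$ is subadditive. Splitting a pulse into $r$ pieces therefore gives
$$
\Theta_w\le r\,\Theta_{w'}\quad\text{if } w\le rw',\ r\in\mathbb N. \tag{2}
$$

The second criterion is the average over sinusoidal traveling waves. Let $g_{\omega,\sigma}$ equal $\cos\omega x$ for the direction $\sigma$ and zero for the other direction. Put
$$
\overline\Theta=\lim_{\omega_0\to\infty}\frac1{2\omega_0}\sum_{\sigma=\pm1}\int_0^{\omega_0}\frac{J(g_{\omega,\sigma})}{\|g_{\omega,\sigma}\|^2}\,d\omega .
$$
Except where stated otherwise, we assume $T\ge2h$. The limit then exists by Theorem 1 below. The design problem is to minimize $\overline\Theta$ or $\Theta_w$ over placements for given $N$ and $T$.

We write $A\asymp B$ if $cB\le A\le CB$. The positive constants $c,C$ are absolute, except in Section 4.4, where they may depend on the periodic pattern.

## 3 Solution on the Network of Characteristics

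### 3.1 Kirchhoff's Law for Traveling Waves

An *edge* is a maximal piece of a line $t-\sigma x=\mathrm{const}$ inside one $\Omega_j$. Its *resistance* $\rho$ is its duration. The *vertices* are the points $(t,x_j)$ with $0<t<T$ and $0<j<N$. The lines $x=\pm1$ are the *ground*. We ignore the countably many vertices at which $t$ or $T-t$ is an integer combination of the lengths, together with their edges.

For any motion, the quantity $I=(v_t-\sigma v_x)/2$ is constant along an edge. We regard it as a current directed toward increasing $x$. There are three kinds of edges.

- Edges starting at $t=0$ are labeled by the points $q\in P$ and carry the current $g(q)$.
- Edges ending at $t=T$ must carry no current and are deleted.
- The other edges form the set $\mathcal E$ of *inner* edges. Those in $\Omega_j$ have resistance $\ell_j$.

We parametrize edges by $t-\sigma x$ and vertices by $t$. Then $P$, $\mathcal E$ and the vertex set are finite unions of intervals, and all incidence maps are piecewise translations.

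At each point, $v_t$ is the sum of the two currents passing through it, and $e$ is the sum of their squares. Hence
$$
\int_\Omega e\,d\Omega=\int_P\rho g^2+\int_{\mathcal E}\rho I^2. \tag{3}
$$
The displacement is continuous across $x=x_j$ exactly when the two traces of $v_t$ agree. This is Kirchhoff's law
$$
DI=Sg. \tag{4}
$$
Here $(DI)(y)$ is the total current in the inner edges on the right of the vertex $y$ minus that on its left. The source $(Sg)(y)$ is the sum of $\sigma g(x,\sigma)$ over the initial edges ending at $y$. Conversely, every solution $I\in L^2(\mathcal E)$ of (4) defines $v_t$, and integration in time gives a motion that ends at rest. Thus $J(g)$ is the minimum of (3) subject to (4).

The same operators act on the spaces $l^2$ defined by the counting measure. Let $y(q)$ be the end of the initial edge $q$. The *effective resistance* from $q$ to the ground is
$$
R(q)=\rho(q)+\min\Big\{\sum\nolimits_{\mathcal E}\rho I^2:\ DI=\delta_{y(q)}\Big\}.
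$$
If $q$ ends on the ground, we put $R(q)=\rho(q)$. A solution of $DI=\delta_y$ is called a *unit flow* from $y$, and $\sum\rho I^2$ is its *power*.

### 3.2 The Criteria in Terms of Resistance

The *standard path* from a vertex always moves to the right. It goes upward in time if $t<T/2$ and downward otherwise. Since $T\ge2h$, it reaches the ground along inner edges. In particular, $R\le h+2\le4$.

Each step of this rule is at most two-to-one, so an edge lies on at most $2^N$ standard paths. Sending every source along its standard path defines a right inverse of $D$. By the Cauchy–Schwarz inequality, its squared norm is at most $N2^N$ in both $L^2$ and $l^2$. Also, $\|D\|^2\le8$. The network Laplacian $\Delta=D\rho^{-1}D^*$ therefore satisfies
$$
(hN2^N)^{-1}\le\Delta\le 8/\min_j\ell_j \tag{5}
$$
in both spaces. The optimal current is $I=\rho^{-1}D^*\Delta^{-1}Sg$, and
$$
J(g)=\langle Qg,g\rangle_{L^2},\qquad R(q)=\langle Q\delta_q,\delta_q\rangle_{l^2},\qquad Q=\rho+S^*\Delta^{-1}S. \tag{6}
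$$
For $\beta\ge8/\min_j\ell_j$, the series
$$
\Delta^{-1}=\beta^{-1}\sum_{r\ge0}W^r,\qquad W=1-\Delta/\beta, \tag{7}
$$
converges in both operator norms.

Call an operator *local* if it is a finite sum of translations between subintervals, multiplied by bounded measurable functions. Products and adjoints of local operators are local, and the adjoint is the same in $L^2$ and $l^2$. We write $A(q,q)=\langle A\delta_q,\delta_q\rangle_{l^2}$.

**Theorem 1.** *If $T\ge2h$, then*
$$
\Theta_0=\operatorname*{ess\,sup}_P R,\qquad \overline\Theta=\frac14\int_PR .
$$
*In particular, $\overline\Theta\le\Theta_0\le\Theta_w$.*

*Proof.* By (7), there is a local operator $A$ within $\varepsilon$ of $Q$ in both norms. Then $|A(q,q)-R(q)|\le\varepsilon$. If $g$ involves only one direction, we have
$$
\langle Ag,g\rangle_{L^2}=\int A(q,q)g(q)^2\,dq+\sum_i\int a_i(x)g(x)g(x+z_i)\,dx
$$
with bounded functions $a_i$ and finitely many shifts $z_i\ne0$.

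The last sum vanishes for pulses of width less than $\min|z_i|$. This gives the first formula as $\varepsilon\to0$.

For $g=\cos\omega x$, use $2g(x)g(x+z)=\cos\omega z+\cos\omega(2x+z)$. The contribution of the second term tends to zero by the Riemann–Lebesgue lemma. The first term has mean zero in $\omega$ unless $z=0$. Since $\|g_{\omega,\sigma}\|\to1$, the second formula follows. ∎

### 3.3 Folded Waves

Pulses of finite width can be controlled by explicit motions. Consider a right-going pulse on $[z,z+w]$. It is the initial state of a wave $\varphi(t-x)$, where $\varphi'$ is supported in $[-z-w,-z]$ and $\|g\|^2=\int\varphi'^2$.

A *fold* is a continuous function $\tau$ on $[-1,1]$ with slope $+1$ or $-1$ on each element, such that for some partition point $x_*$
$$
\tau(x)=x\ \ (x\le x_*),\qquad z+w\le\tau(x)\le z+T\ \ (x\ge x_*). \tag{8}
$$
The function $\varphi(t-\tau(x))$ is a motion. The lower bound in (8) gives it the prescribed initial state, and the upper bound puts it at rest at $t=T$.

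**Lemma 2.** *Let $\tau$ be a random fold, and put $\kappa(x)=\sup_s\mathbb P\big(s\le\tau(x)\le s+w\big)$. Then*
$$
J(g)\le\|g\|^2\int_z^1\kappa(x)\,dx .
$$

*Proof.* The motion $v=\mathbb E\,\varphi(t-\tau(x))$ has the same initial and terminal states. Its energy density vanishes for $x<z$. Elsewhere, the Cauchy–Schwarz inequality gives
$$
e\le\big(\mathbb E|\varphi'(t-\tau(x))|\big)^2\le\kappa(x)\,\mathbb E\,\varphi'(t-\tau(x))^2 .
$$
It remains to integrate in $t$ and $x$. ∎

### 3.4 Identical Elements

In the setting of [1], the network splits into finite parts that can be solved explicitly.

**Theorem 3.** *Let $\ell_j=\lambda$ for all $j$, and let $T=M\lambda$ with an integer $M\ge2$. Put $s_m=\sin(\pi m/N)$. Then, with the convention $\coth\infty=1$,*
$$
\overline\Theta=\frac\lambda2+\frac\lambda{2N}\sum_{m=1}^{N-1}\frac{\coth\big((M-1)\operatorname{artanh}s_m\big)}{s_m}. \tag{9}
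$$
*Consequently, $\overline\Theta=\frac1{3(M-1)}+O(\lambda\ln N)$ uniformly in $M$, and $\lim_{M\to\infty}\overline\Theta=\frac\lambda\pi\ln N+O(\lambda)$.*

*Proof.* For $0<t<\lambda$, the vertices $(t+k\lambda,x_j)$ with $0\le k<M$ form a union of components. Expand a function on them in the orthonormal vectors $\sqrt{2/N}\sin(\pi mj/N)$. In the $m$th mode, the quadratic form of $\Delta$ becomes
$$
\frac2\lambda\sum_{k=0}^{M-2}\Big(\mu_k^2+\mu_{k+1}^2-2\mu_k\mu_{k+1}\cos\frac{\pi m}N\Big).
$$
Its minimum for given $\mu_0$ is $2G_M\mu_0^2/\lambda$, where
$$
G_1=0,\qquad G_{M+1}=1-\frac{1-s_m^2}{1+G_M}=\frac{G_M+s_m^2}{1+G_M}.
$$
The addition formula for $\tanh$ gives $G_M=s_m\tanh((M-1)\operatorname{artanh}s_m)$. The sum of $\Delta^{-1}(y,y)$ over the $N-1$ vertices at time $t$ is thus $\frac\lambda2\sum_m1/G_M$. Two initial edges end at each of these vertices, and $\int_P\rho=2\lambda$. Theorem 1 now yields (9).

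The inequalities $G_{M+1}\le G_M+s_m^2$, $\coth u\le1+1/u$ and $\operatorname{artanh}s\ge s$ imply
$$
\frac1{(M-1)s_m^2}\le\frac1{G_M}\le\frac1{(M-1)s_m^2}+\frac1{s_m}.
$$
The two asymptotic formulas follow from $\sum s_m^{-2}=(N^2-1)/3$ and $\sum s_m^{-1}=\frac2\pi N\ln N+O(N)$. ∎

## 4 Optimal Design of the Placement

### 4.1 The Least Frequency-Averaged Cost

The motion depends on $N+1$ force jumps. During a time $t$ they can remove at most a part of measure $(N+1)t$ from the set $P$ of waves. Making this count precise gives a sharp bound.

**Theorem 4.** *Every placement with $2h\le T$ satisfies*
$$
\overline\Theta\ge\frac2{N+1}.
$$
*If $N$ is odd and $T\ge8/(N+1)$, the infimum of $\overline\Theta$ over these placements equals $2/(N+1)$. If $N$ is even and $T\ge8/N$, it lies between $2/(N+1)$ and $2/N$.*

*Proof.* Continue each initial edge as a *ray* that passes straight through the interfaces and is reflected at the ends. Fix $t\in(0,T)$ and put $Y=(0,t)\times\{x_0,\dots,x_N\}$. For a function $\psi$ on $P$, let $(B\psi)(y)$ be the sum of its values on the rays through $y\in Y$. There are two such rays at a vertex and one at an end of the rod. The operator $B$ is local.

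Take the optimal $l^2$ current with the source $\delta_q$. Let $g_t^q\in l^2(P)$ list the currents on the rays at time $t$. Since the resistance of an edge is its duration,
$$
R(q)=\int_0^T\|g^q_t\|_{l^2}^2\,dt. \tag{10}
$$
By Kirchhoff's law, the currents on the two rays through a vertex $y$ change there by the same amount $u(y)$. At an end of the rod, let $u(y)$ be the change on the reflected ray. Then $u\in l^2(Y)$ and $g^q_t=\delta_q+B^*u$.

Put $\Pi_\varepsilon=\varepsilon(B^*B+\varepsilon)^{-1}$. We have $0\le\Pi_\varepsilon\le1$ and $\|\Pi_\varepsilon B^*\|\le\sqrt\varepsilon$. Also, $\Pi_\varepsilon$ decreases as $\varepsilon\downarrow0$. Hence
$$
\|g^q_t\|^2_{l^2}\ge\lim_{\varepsilon\to0}\langle\Pi_\varepsilon g^q_t,g^q_t\rangle=\lim_{\varepsilon\to0}\Pi_\varepsilon(q,q). \tag{11}
$$

Translations preserve Lebesgue measure, so the integral of the diagonal of a product of two local operators does not depend on their order. Therefore
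$$
\int_PF(B^*B)(q,q)\,dq=\int_YF(BB^*)(y,y)\,dy
$$
for polynomials with $F(0)=0$. By uniform approximation, this holds for $F(s)=s/(s+\varepsilon)$ as well. The right side is then at most the measure of $Y$, which is $(N+1)t$. Since $F(B^*B)=1-\Pi_\varepsilon$, inequality (11) and dominated convergence give
$$
\int_P\|g^q_t\|_{l^2}^2\,dq\ge4-(N+1)t .
$$
Integrate this over $0<t<4/(N+1)$, which is allowed because $T\ge2h\ge4/N$. By (10), $\int_PR\ge8/(N+1)$, and Theorem 1 gives the lower bound.

For the upper bounds, let $\lceil N/2\rceil$ equal long elements alternate with $\lfloor N/2\rfloor$ short elements of length $a\to0$. The assumptions on $T$ ensure that $T\ge2h$. Every inner interface bounds a short element.

Put $K=\lceil a^{-1/2}\rceil$ and choose $k$ uniformly from $\{0,\dots,K-1\}$. From a vertex $(t,x_j)$, make $2k$ steps back and forth inside the adjacent short element. Take all of them upward if $t<T/2$, and downward otherwise. Then follow the standard path. Averaging over $k$ gives a unit flow.

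The zigzag part of this flow has power at most $2Ka$. The $K$ standard paths start at distinct vertices, so their part has current at most $2^N/K$ on each edge and power at most $2^{N+1}/K$. The power of the sum is at most twice the sum of the powers. Thus $R-\rho\to0$ uniformly, and
$$
\overline\Theta=\frac14\sum_j\ell_j^2+o(1)\longrightarrow\frac1{\lceil N/2\rceil}.\qquad∎
$$

### 4.2 A Lower Bound for Pulses

Put
$$
\Phi(w)=w\Big(1+\frac1T+\ln\frac1w\Big),\qquad\Phi(0)=0 .
$$

**Theorem 5.** *For every placement, every $T>0$ and every $w\in[0,1]$,*
$$
\Theta_w\ge c\,\big(\lambda+\Phi(w)\big).
$$

*Proof.* If $T\ge2h$, Theorem 1 and $R\ge\rho$ give $\Theta_w\ge h\ge\lambda$. The same holds for smaller $T$ by monotonicity.

For $w>0$, take $v_0(x)=\max(-w/2,\min(x,w/2))$ and $p_0=-v_0'$. This is a pulse of width $w$ and energy $w$. The terminal displacement is a constant $b$, so
$$
\int_\Omega e\,d\Omega\ge\frac12\int_\Omega v_t^2\,d\Omega\ge\frac1{2T}\min_b\int_{-1}^1(v_0-b)^2dx. \tag{12}
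$$
Since $v_0$ is odd and $|v_0(x)|\ge w|x|/2$, we get $\Theta_w\ge w/(12T)$.

Next, extend $v$ by $b$ for $t>T$. For $w/2<r<1$, its values at the two ends of the semicircle $t^2+x^2=r^2$, $t>0$, differ by $w$. For almost every such $r$, the integral of $|\nabla v|^2$ over this arc is therefore at least $w^2/(\pi r)$. Integration in $r$ gives $\Theta_w\ge\frac w{2\pi}\ln\frac2w$. The three estimates together prove the claim. ∎

The two estimates involving $w$ do not use the equation of motion. Thus a cost of order $\Phi(w)$ is unavoidable even with arbitrary distributed forces.

### 4.3 Perturbation of Identical Elements

For identical elements, many walks in the network return to their starting point only because the lengths coincide. A small change of the lengths removes these returns.

**Theorem 6.** *(a) Fix $N\ge4$ and $T>2\lambda$, and let $\overline\Theta_{\rm id}$ be the average cost for identical elements. There are $\delta,\eta>0$ such that $\overline\Theta\le\overline\Theta_{\rm id}-\eta$ whenever $\max_j|\ell_j-\lambda|<\delta$ and $\ell_2,\dots,\ell_{N-1}$ are not all equal.*

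*(b) For any $N$, if $\ell_1,\dots,\ell_N$ are linearly independent over $\mathbb Q$ and $T\ge3h$, then $\overline\Theta\le\Theta_0\le5h$.*

*Proof.* (a) Consider a sequence of placements tending to the identical one, with $\ell_j\ne\ell_{j+1}$ for a fixed $j\in\{2,\dots,N-2\}$. It suffices to bound $\limsup\overline\Theta$ away from $\overline\Theta_{\rm id}$ by an amount depending only on $N$ and $T$.

Take $\beta=16/\lambda$ in (7). By (5), the series converges uniformly along the sequence. The entries of $W$ are nonnegative, and $W^r(y,y)$ is the total weight of the closed walks of $r$ steps that avoid the ground. Each step is a pause or one of the four diagonal moves.

Label an initial edge by its element $i$, its direction and the ratio $\rho/\ell_i$. For almost every label, a sequence of moves that leaves $\Omega$ or fails to close for identical elements eventually does so for the perturbed ones. The weight of every other sequence of moves converges. Hence $\limsup R\le R_{\rm id}$ almost everywhere.

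Now let the edge end at $(t,x_j)$, where in the limit $t<\min(\lambda,T-2\lambda)$. Consider the walk
$$
(t,x_j)\to(t+\ell_j,x_{j-1})\to(t+2\ell_j,x_j)\to(t+2\ell_j-\ell_{j+1},x_{j+1})\to(t+2\ell_j-2\ell_{j+1},x_j).
$$
It is closed for identical elements and is not closed for the perturbed ones. On this set of labels, which has positive measure, we obtain $\limsup R\le R_{\rm id}-\beta^{-1}(\beta\lambda)^{-4}$. Since $R\le4$, Fatou's lemma completes the proof.

(b) By symmetry, consider a right-going initial edge. Continue it to the right, choosing with equal probabilities among the available inner edges. Call a step *free* if two edges are available and *forced* otherwise. The initial edge counts as a forced upward step.

A forced upward step starts at $t<h$ and ends at $t<2h\le T-h$. It therefore cannot be followed by a forced downward step, and the symmetric statement also holds. Thus each run of forced steps is monotone and has resistance at most $2h$.

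By rational independence, paths that have separated never meet again. An edge is therefore used with probability $2^{-r}$, where $r$ is the number of free steps up to and including it. These probabilities form a unit flow, whose power is the expectation of $\sum\rho\,2^{-r}$ along the path. A free step and the forced run after it have resistance at most $3h$. Hence $R\le2h+3h\sum_{r\ge1}2^{-r}=5h$. ∎

The jump in (a) is possible because $\overline\Theta$ involves arbitrarily high frequencies. The next subsection shows how much of the gain is present for pulses of finite width.

### 4.4 Periodic Placements

Fix a *pattern* of positive numbers $\alpha_1,\dots,\alpha_n$ with mean 1. Let $N$ be a multiple of $n$, and put $\ell_{kn+i}=\lambda\alpha_i$. The period is $\Lambda=n\lambda$.

Let $d$ be the dimension of the span of the $\alpha_i$ over $\mathbb Q$, and choose a basis $\{\alpha_i\}_{i\in\mathcal B}$ among them. The pattern is *badly approximable* if
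$$
\Big|\sum_{i\in\mathcal B}m_i\alpha_i\Big|\ge c\,|m|^{1-d}\qquad\text{for all } m\in\mathbb Z^{\mathcal B}\setminus\{0\}. \tag{13}
$$
This always holds for $d=1$. It also holds for the proportions $1:\sqrt[3]2:\sqrt[3]4$. Indeed, the norm of a nonzero element of $\mathbb Z[\sqrt[3]2]$ is a nonzero integer, and its two other conjugates are $O(|m|)$.

**Theorem 7.** *Let $T\ge6\Lambda$. With constants depending only on the pattern,*
$$
\overline\Theta\asymp\Theta_0\asymp\Psi_d:=
\begin{cases}
\lambda/T+\lambda\ln N,& d=1,\\
\lambda+\lambda^2(\ln N)/T,& d=2,\\
\lambda,& d\ge3.
\end{cases}
$$
*If the pattern is badly approximable, then also $\Theta_w\asymp\Psi_d+\Phi(w)$ for all $w\in[0,1]$.*

*Proof.* **Step 1: lower bounds.** By Theorems 1, 4 and 5, it suffices to prove $\overline\Theta\ge c\Psi_d$ for $d\le2$. We may assume $N\ge8$, since $\Psi_d\le C\lambda$ for bounded $N$. Put $M=T/\lambda$, and take a vertex $y=(t,x_j)$ with $N/4\le j\le3N/4$. The initial edges ending at such vertices have measure at least $c$.

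For a fixed integer $m_0$, all lengths are integer combinations of the numbers $b_i=\lambda\alpha_i/m_0$, $i\in\mathcal B$. A vertex within $r\ge1$ steps of $y$ lies on one of $2r+1$ interfaces. Its time is $t+\sum m_ib_i$ with $|m_i|\le Cr$. Once $d-1$ of the $m_i$ are fixed, at most $C\min(r,M)$ values of the last one keep this time in $(0,T)$. So there are at most $Cr^d\min(r,M)$ such vertices.

For $1\le r<N/4$, let $n_r$ be the number of edges joining vertices at distances $r-1$ and $r$ from $y$. A unit flow carries a net current 1 through these edges, so its power is at least $c\lambda\sum_r1/n_r$. For each block $2^i\le r<2^{i+1}\le N/4$, the Cauchy–Schwarz inequality gives
$$
\sum_r\frac1{n_r}\ge\frac{4^i}{\sum_rn_r}\ge\frac{c\,2^{i(2-d)}}{\min(2^i,M)} .
$$
There are at least $c\ln N$ blocks. For $d=2$, each contributes at least $c/M$. For $d=1$, each contributes at least $c$, and the last one at least $cN/M$. Together with Theorem 4, this gives $\overline\Theta\ge c\Psi_d$.

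**Step 2: a random fold.** Let $w\le T/12$, and consider a right-going pulse on $[z,z+w]$. Left-going pulses are treated by reflection. Let $x_*$ be the first endpoint of a period with $x_*\ge z+w+2\Lambda$. If there is none, the fold $\tau(x)=x$ gives $J(g)\le(w+2\Lambda)\|g\|^2$, which is sufficient. Otherwise, $x_*\le z+w+3\Lambda$.

Put $K=T/(6\Lambda)\ge1$. Let $\xi$ be uniform in the unit ball of the hyperplane $\{\xi\in\mathbb R^{\mathcal B}:\alpha\cdot\xi=0\}$, with $\xi=0$ if $d=1$. Let $\zeta$ be independent of $\xi$ and uniform in $[0,1]$. Fix a coordinate unit vector $\iota\in\mathbb R^{\mathcal B}$, and define
$$
X(k)=\tfrac12\big(k\,\xi+\min(k,K)\,\zeta\,\iota\big),\qquad X_i(k)=0\ \text{ for } i\notin\mathcal B .
$$
Then $|X_i(k+1)-X_i(k)|\le1$ and $0\le\lambda\,\alpha\cdot X(k)\le T/12$.

Let $m_i(k)$ be the integer in $[X_i(k)-1,X_i(k)+1)$ with the parity of $k$. We have $m(0)=0$. The increments $m_i(k+1)-m_i(k)$ are odd and less than 3 in modulus, so they equal $\pm1$. Use this increment as the slope of $\tau$ on the $i$th element of period number $k+1$ after $x_*$.

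Throughout that period, $\tau=x_*+\lambda\sum\alpha_i\mu_i$ with $\mu_i$ between $m_i(k)$ and $m_i(k+1)$. Since $|\mu_i-X_i(k)|\le2$, we obtain
$$
z+w\le x_*-2\Lambda\le\tau\le x_*+2\Lambda+T/12\le z+T .
$$
Thus $\tau$ is a fold.

**Step 3: upper bounds.** For $k\ge1$, the vector $X(k)$ is uniform on a subset of $\mathbb R^{\mathcal B}$ of volume at least $ck^{d-1}\min(k,K)$. Prescribing $m(k)$ confines it to a cube of side 2. Each value of $m(k)$ therefore has probability at most $Ck^{1-d}/\min(k,K)$.

The coordinates of $m(k)$ outside $\mathcal B$ are deterministic, so different values of $m(k)$ give different values of $\lambda\,\alpha\cdot m(k)$. Let $\nu_k$ be the largest number of these values in an interval of length $w$. For fixed $N$ and all sufficiently small $w$, we have $\nu_k=1$ for all $k\le N$. Under (13) the values are separated by $c\lambda k^{1-d}$, so $\nu_k\le1+Cwk^{d-1}/\lambda$ for every $w$.

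For $x$ in period number $k+1$, the difference $\tau(x)-\lambda\,\alpha\cdot m(k)$ takes at most $2^n$ values. Hence
$$
\kappa(x)\le\min\Big\{1,\frac{C\nu_k\,k^{1-d}}{\min(k,K)}\Big\}.
$$
Up to the end of the first period we use $\kappa\le1$. Under (13), Lemma 2 now gives
$$
\Theta_w\le w+4\Lambda+C\lambda\sum_{k=1}^Nk^{1-d}\Big(\frac1k+\frac1K\Big)+C\sum_{k=1}^N\Big(\min\Big\{\lambda,\frac wk\Big\}+\frac wK\Big). \tag{14}
$$
Without (13), the same bound holds for all sufficiently small $w$ with the last sum omitted.

Since $N/K=12n/T$, the term containing the first sum is at most $C\Psi_d$. This proves $\Theta_0\le C\Psi_d$ for every pattern. The last sum is at most
$$
\int_0^N\min\{\lambda,w/s\}\,ds+\frac{12nw}T=w\Big(1+\ln\frac2w\Big)+\frac{12nw}T\le C\Phi(w).
$$

It remains to consider $T/12<w\le1$ under (13). The bound just proved gives $\Theta_{T/12}\le C$. By (2), $\Theta_w\le Cw/T\le C\Phi(w)$. ∎

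Comparison with Theorem 5 solves the worst-case design problem up to a constant on these horizons.

**Corollary 8.** *Let $N$ be a multiple of 3, and let the lengths repeat in the proportions $1:\sqrt[3]2:\sqrt[3]4$. For all $T\ge18\lambda$ and $w\in[0,1]$, the cost $\Theta_w$ of this placement is at most an absolute constant times that of any other placement of $N$ elements. The optimal order is $\lambda+\Phi(w)$.*

A fixed periodic pattern with only two sizes has $d\le2$. When $T/\lambda\ge6n$ is fixed, its cost $\Theta_0$ is therefore at least of order $\lambda\ln N$. In this sense three sizes are necessary. The two-size design of Theorem 4 escapes this bound because the ratio of its lengths tends to zero.

### 4.5 Example of Placement Design

Take $T=4\lambda$, as in the example of [1]. Table 1 compares formula (9) with the exact infimum from Theorem 4. The loss caused by identical elements is moderate for a few elements and grows like $N/18$.

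**Table 1.** Frequency-averaged cost at $T=4\lambda$.

| $N$ | 5 | 9 | 19 | 99 | 999 |
|---|---|---|---|---|---|
| Identical elements | 0.425 | 0.295 | 0.201 | 0.129 | 0.113 |
| Infimum over placements | 0.333 | 0.200 | 0.100 | 0.020 | 0.002 |

For pulses of finite width, fix $T/\lambda\ge18$. By Theorem 7, identical elements have $\Theta_w\asymp\Phi(\max(w,\lambda))$. They are optimal in order when $w\ge\lambda$, but the cost stops decreasing in order once the pulse is shorter than an element. The pattern of Corollary 8 improves on them by a factor of order $\lambda/w$ for $\lambda^2\le w\le\lambda$, and of order $N$ for $w\le\lambda^2$.

This improvement does not require large force jumps. Each jump is a signed sum of at most four currents. By (3), the squared $L^2$ norms of all $N+1$ optimal jumps therefore add up to at most $8(\|g\|^2+J(g)/\min_j\ell_j)$. For the three-size pattern and pulses with $\Phi(w)\le\lambda$, this is at most $C\|g\|^2$.

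It was suggested in [1] that the optimal energy integral at $T=2\lambda$ has a limit as $N\to\infty$. For a fixed nonconstant $v_0$, inequality (12) shows that it grows at least linearly in $N$. The frequency average does converge, and by Theorem 3 its limit is $1/3$.

## 5 Conclusions

For $T\ge2h$, minimizing the mean energy of a rod with control elements of arbitrary lengths is equivalent to finding the current in a network of characteristics. The frequency-averaged cost is at least $2/(N+1)$. For odd $N$ and $T\ge8/(N+1)$, this value is approached by alternating long and very short elements. On a horizon equal to a fixed integer number $M\ge4$ of element lengths, identical elements exceed the optimum by a factor of order $N$. For $N$ divisible by 3 and $T\ge18\lambda$, one periodic pattern with three comparable sizes attains the optimal order for all pulse widths at once.

Several questions remain open. The exact infimum for even $N$ is located only between $2/(N+1)$ and $2/N$. The worst-case cost is determined only up to constants. The horizon restrictions in Theorems 4 and 7 come from the constructions, and the best placement near the critical control time is not determined here.
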